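# A Short Convergence Proof for the Projected Primal-Dual Gradient Flow of Augmented Lagrangian, with Application to Algebraic Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given that the projected primal-dual gradient flow of the augmented Lagrangian converges to a saddle point when the objective is merely convex. The proof consists of one differential inequality and one use of the Cauchy–Schwarz inequality. It needs no invariance principle, no second Lyapunov function and no estimate of the primal velocity. The application of Zhang, Wei, Yi and Hu to algebraic connectivity is also revisited. Their relaxed problem turns out to have no saddle point. Fixing one auxiliary variable per node restores convergence and keeps the approximation error bound.

## 1 Introduction

The saddle points of a Lagrangian can be sought by descending in the primal variable and ascending in the dual one, an idea that goes back to Kose (1956) and Arrow, Hurwicz & Uzawa (1958). Without strict convexity this flow may oscillate forever. Zhang, Wei, Yi & Hu (2017) show that a quadratic penalty on the equality constraints removes the oscillation, even when the primal variable is projected on a convex set. Their proof uses the invariance principle for Carathéodory solutions, applied to primal-dual flows by Cherukuri, Mallada & Cortés (2016). It then identifies the largest invariant set and finishes with a stability argument.

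Related flows have mostly been analysed through their limit sets as well. Hauswirth, Ortmann, Bolognani & Dörfler (2020) characterize the zero-dissipation set for inequality constraints. You, Liu & Mallada (2024) identify the invariant set by an observability condition. Goebel (2017) works within the theory of maximal monotone mappings.

The closest proof without an invariance principle is that of Niederländer & Cortés (2016). They add the augmented Lagrangian to half the squared distance from the saddle set, and show that the sum is positive definite, coercive and strictly decreasing. Convergence to a point follows from a separate stability result, and their projected flow is reached through an exact penalty. As stated, their theorem needs a bounded solution set, a constraint matrix of full row rank and, in our notation, $\rho>1$. Boţ, Csetnek & László (2020) treat a proximal variant by a Lyapunov analysis and Opial's lemma.

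The main contribution of this paper is a proof of the convergence result of Zhang et al. (2017, Section 4) from the classical distance estimate alone. Tested at a saddle point, this estimate shows that the multiplier is eventually almost constant on time intervals of any fixed length. Tested at an arbitrary point and averaged over such intervals, it shows that a limit value of the multiplier is dual optimal.

The individual devices are known. The distance estimate goes back to Arrow et al. (1958), and our last step is the usual argument for Fejér monotone sequences (Bauschke & Combettes, 2017, Chapter 5). Averaging over time intervals, with a Cauchy–Schwarz bound on the derivative of the multiplier, is a Barbalat-type argument that He (2026) uses for a second-order system. Our observation is that, for the present flow, nothing else is needed.

## 2 Preliminaries and Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $P_C$ for the projection on a nonempty closed convex set $C$. The tangent cone $T_C(x)$ at $x\in C$ is the closed convex cone generated by $C-x$, and $\Pi_C(x,\xi)=P_{T_C(x)}(\xi)$.

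The convergence proof uses only the following property of $\Pi_C$:
$$\langle x-y,\Pi_C(x,\xi)\rangle\le\langle x-y,\xi\rangle,\qquad x,y\in C.\tag{1}$$
Indeed, $p=\Pi_C(x,\xi)$ satisfies $\langle \xi-p,q-p\rangle\le0$ for all $q\in T_C(x)$, and we may take $q=p+(y-x)$.

A *trajectory* of $\dot\eta=\Pi_C(\eta,F(\eta))$ is a locally absolutely continuous curve in $C$ that satisfies the equation almost everywhere. The next result serves only to show that the trajectory under study exists and is unique.

**Lemma 1** (Cojocaru & Jonker, 2004). *If $F$ is Lipschitz continuous, then exactly one trajectory on $[0,\infty)$ starts from each point of $C$.*

## 3 Problem Formulation and Projected Saddle Point Dynamics

Let $K\subset\mathbb R^n$ be nonempty, closed and convex. Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. The problem
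$$\underset{x\in K}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b\tag{2}$$
has the Lagrangian $\mathscr L(x,v)=f(x)+\langle v,Ax-b\rangle$ on $K\times\mathbb R^m$. Since $\mathscr L$ is affine in $v$, a pair $(x^*,v^*)\in K\times\mathbb R^m$ is a saddle point if and only if
$$Ax^*=b\qquad\text{and}\qquad\mathscr L(y,v^*)\ge f(x^*)\quad\text{for all }y\in K.\tag{3}$$

**We assume that a saddle point exists.** This is necessary for convergence to one, and the proof of Zhang et al. (2017) also starts by choosing one. Under their hypothesis, Slater's condition, it is equivalent to (2) having an optimal solution (Boyd & Vandenberghe, 2004, Section 5.2.3).

Fix $\rho>0$; Zhang et al. take $\rho=1$. The projected saddle point dynamics of the augmented Lagrangian $\mathscr L(x,v)+\frac\rho2\|Ax-b\|^2$ is
$$\begin{aligned}\dot x&=\Pi_K\big(x,\,-\nabla f(x)-A^Tv-\rho A^T(Ax-b)\big),\\ \dot v&=Ax-b.\end{aligned}\tag{4}$$

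## 4 Convergence Analysis

In this section, we derive the distance estimate and deduce convergence from it. Fix a saddle point $(x^*,v^*)$, write $f^*=f(x^*)$, and define
$$g(x)=\big[\mathscr L(x,v^*)-f^*\big]+\rho\|Ax-b\|^2 .$$
Both terms are nonnegative on $K$, the first by (3). For a trajectory of (4) and a point $y\in K$, put
$$d_y(t)=\tfrac12\|x(t)-y\|^2+\tfrac12\|v(t)-v^*\|^2 .$$

**Proposition 2.** *For every $y\in K$ and almost every $t$,*
$$\dot d_y+g(x)\le\mathscr L(y,v+\rho\dot v)-f^*.\tag{5}$$
*In particular $\dot d_{x^*}\le-g(x)\le0$, so the distance from a trajectory to any saddle point is non-increasing.*

**Proof.** Let $u=v+\rho\dot v$, so that $\dot x=\Pi_K(x,-\nabla_x\mathscr L(x,u))$. By (1) and convexity,
$$\langle x-y,\dot x\rangle\le\langle y-x,\nabla_x\mathscr L(x,u)\rangle\le\mathscr L(y,u)-\mathscr L(x,u).$$
Since $\dot v=Ax-b$, we have $\mathscr L(x,u)=f^*+g(x)+\langle v-v^*,\dot v\rangle$, and (5) follows. For $y=x^*$ the right-hand side of (5) vanishes. ∎

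**Theorem 3.** *Every trajectory of (4) on $[0,\infty)$ converges to a saddle point.*

**Proof.** By Proposition 2 the trajectory is bounded, and
$$\rho\int_0^\infty\|\dot v\|^2\,dt\le\int_0^\infty g(x)\,dt\le d_{x^*}(0).\tag{6}$$
Hence there are times $t_k\to\infty$ such that $g(x(t_k))\to0$ and $(x(t_k),v(t_k))$ tends to some $(\bar x,\bar v)\in K\times\mathbb R^m$. Then $g(\bar x)=0$, that is, $A\bar x=b$ and $f(\bar x)=f^*$.

Fix $y\in K$ and $T>0$. By the Cauchy–Schwarz inequality and (6),
$$\int_{t_k}^{t_k+T}\|\dot v\|\,dt\le\Big(T\int_{t_k}^\infty\|\dot v\|^2\,dt\Big)^{1/2}\longrightarrow0 .$$
So the means of $v$ and $\dot v$ over $[t_k,t_k+T]$ tend to $\bar v$ and $0$, respectively. Average (5) over this interval and let $k\to\infty$. Since $g\ge0$, $d_y\ge0$ and $\mathscr L(y,\cdot)$ is affine, we get
$$-\frac{\|\bar x-y\|^2+\|\bar v-v^*\|^2}{2T}\le\mathscr L(y,\bar v)-f^* .$$
Letting $T\to\infty$ gives $\mathscr L(y,\bar v)\ge f^*=f(\bar x)$. Thus $(\bar x,\bar v)$ is a saddle point by (3).

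The distance from the trajectory to $(\bar x,\bar v)$ is therefore non-increasing, by Proposition 2. It tends to zero along $t_k$, so it tends to zero. ∎

It remains to check that the trajectory exists under the regularity assumed by Zhang et al. This is a routine truncation.

**Proposition 4.** *If $\nabla f$ is locally Lipschitz, then exactly one trajectory of (4) on $[0,\infty)$ starts from each point of $K\times\mathbb R^m$.*

**Proof.** Write (4) as $\dot\eta=\Pi_{K\times\mathbb R^m}(\eta,F(\eta))$ with $\eta=(x,v)$. Let $B$ be a closed ball centred at $(x^*,v^*)$ with $\eta(0)$ in its interior. The field $F\circ P_B$ is Lipschitz, so Lemma 1 gives it a unique trajectory. This trajectory solves (4) until it reaches the boundary of $B$, which never happens by Proposition 2. Conversely, any trajectory of (4) from $\eta(0)$ stays in $B$, so it coincides with this one. ∎

**Remark.** The proof of Theorem 3 does not use uniqueness or continuous dependence on initial values, and it never differentiates $f$ along the trajectory. It therefore covers nonsmooth problems too. Let $f$ be proper, lower semicontinuous and convex with domain $K$, and replace the first equation of (4) by
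$$\dot x\in-\partial f(x)-A^Tv-\rho A^T(Ax-b).$$
Then the subgradient inequality gives (5), lower semicontinuity gives $\bar x\in K$ and $g(\bar x)=0$, and the rest is unchanged.

## 5 Distributed Algebraic Connectivity Maximization

In this section, we turn to the network theorem that Zhang et al. (2017, Section 5.4) deduce from their convergence result. Here the existence of a saddle point needs attention. We show that the theorem fails as stated, and then prove a corrected version.

### 5.1 Modeling

Consider a connected undirected graph on $N\ge2$ nodes. Node $i$ has neighbours $\mathcal N(i)$ and incident edges $\mathcal E(i)$. It chooses port gains $w_k^{(i)}\ge0$ with $\sum_{k\in\mathcal E(i)}w_k^{(i)}=1$. Let $\mathcal W$ be the compact set of all such choices. The weighted Laplacian is
$$L_w=\sum_i\sum_{k\in\mathcal E(i)}w_k^{(i)}E_k,$$
where $E_k=(e_i-e_j)(e_i-e_j)^T$ for the edge $k=\{i,j\}$. The goal is to maximize its second smallest eigenvalue $\lambda_2(L_w)$ over $\mathcal W$. We call the maximum $\lambda_2^*$.

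### 5.2 The Relaxed Problem

For $\varepsilon>0$ and symmetric $N\times N$ matrices $X$, let $f_\varepsilon(X)=\varepsilon\ln\operatorname{tr}e^{X/\varepsilon}$. This function is smooth and convex, its gradient is the positive definite matrix $e^{X/\varepsilon}/\operatorname{tr}e^{X/\varepsilon}$, and
$$\lambda_{\max}(X)\le f_\varepsilon(X)\le\lambda_{\max}(X)+\varepsilon\ln N\tag{7}$$
(Nesterov, 2007). Zhang et al. give each node a scalar $\mu^{(i)}$ and a symmetric matrix $Z^{(i)}$. With $\mathbf 1$ the all-one vector, they set
$$X^{(i)}=-\mu^{(i)}\mathbf 1\mathbf 1^T-\sum_{k\in\mathcal E(i)}w_k^{(i)}E_k+\sum_{j\in\mathcal N(i)}\big(Z^{(i)}-Z^{(j)}\big)$$
and consider
$$\underset{w\in\mathcal W,\ \mu,\ Z}{\text{minimize}}\ \sum_if_\varepsilon(X^{(i)}).\tag{NP}$$
This has the form (2), with $K$ given by $w\ge0$.

**Proposition 5.** *Problem (NP) has no optimal solution, and no trajectory of its dynamics (4) converges.*

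**Proof.** The derivative of the objective in the unconstrained variable $\mu^{(i)}$ is $-\mathbf 1^T\nabla f_\varepsilon(X^{(i)})\mathbf 1$. It is negative everywhere, so no point is optimal. Along (4) we have $\dot\mu^{(i)}=\mathbf 1^T\nabla f_\varepsilon(X^{(i)})\mathbf 1$. On a convergent trajectory this would have a positive limit, forcing $\mu^{(i)}\to\infty$, a contradiction. ∎

### 5.3 Projected Dynamics

Let (NP′) be (NP) with every $\mu^{(i)}$ fixed at $1$. Write $Z^{(i)}=\sum_lz_l^{(i)}B_l$ in a basis $\{B_l\}$ of the symmetric matrices. With $G^{(i)}=\nabla f_\varepsilon(X^{(i)})$ and $r^{(i)}=\sum_{k\in\mathcal E(i)}w_k^{(i)}-1$, the dynamics (4) for (NP′) reads
$$\begin{aligned}\dot w_k^{(i)}&=\Pi_{\mathbb R_+}\big(w_k^{(i)},\ \operatorname{tr}(G^{(i)}E_k)-v^{(i)}-\rho r^{(i)}\big),\\ \dot z_l^{(i)}&=-\sum_{j\in\mathcal N(i)}\operatorname{tr}\big((G^{(i)}-G^{(j)})B_l\big),\\ \dot v^{(i)}&=r^{(i)}.\end{aligned}\tag{8}$$
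For $\rho=1$ this is the distributed system of Zhang et al. with the equation for $\mu^{(i)}$ removed.

**Theorem 6.** *For every initial value with $w(0)\ge0$, the system (8) has a unique trajectory, which converges to a saddle point of (NP′). The limiting port gains $\bar w\in\mathcal W$ satisfy*
$$\lambda_2(L_{\bar w})\ge\lambda_2^*-\varepsilon N\ln N .$$

**Proof.** The mean of the matrices $X^{(i)}$ is $\bar X=-\mathbf 1\mathbf 1^T-L_w/N$. By convexity,
$$\sum_if_\varepsilon(X^{(i)})\ge h(w):=Nf_\varepsilon(\bar X).$$
For each $w$, some $Z$ gives equality. Indeed, for each matrix entry, the equations $X^{(i)}=\bar X$ form a linear system whose matrix is the unweighted Laplacian and whose right-hand side sums to zero. Such a system is solvable because the graph is connected.

The continuous function $h$ attains its minimum on $\mathcal W$. Hence (NP′) has an optimal solution, and the gains of any optimal solution minimize $h$. Slater's condition holds at $w_k^{(i)}=1/|\mathcal E(i)|$, so a saddle point exists. Proposition 4 and Theorem 3 now give the first claim.

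For $w\in\mathcal W$, the eigenvalues of $-N\bar X$ are $N^2,\lambda_2(L_w),\dots,\lambda_N(L_w)$. Since $\lambda_2(L_w)\le\operatorname{tr}L_w=2N\le N^2$, we have $N\lambda_{\max}(\bar X)=-\lambda_2(L_w)$. If $w^*$ attains $\lambda_2^*$, then (7) yields
$$-\lambda_2(L_{\bar w})\le h(\bar w)\le h(w^*)\le-\lambda_2^*+\varepsilon N\ln N.\qquad∎$$

## 6 Conclusion

In this paper, convergence of the projected saddle point dynamics of the augmented Lagrangian is derived from the single inequality (5). The proof applies to every $\rho>0$, every closed convex set $K$ and every constraint matrix, provided that a saddle point exists. That condition fails for the original relaxation of the algebraic connectivity problem. It holds once the variables $\mu^{(i)}$ are fixed, with no loss in the error bound.
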